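# On the Power of Sequential Test-Time Compute: Filtering and Forgetting for Optimal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential test-time compute (TTC) improves a frozen language model by showing it its own earlier answers. Yu et al. (2025) treated the model as a Bayesian mixture of reference policies and asked which sequential strategy is best. We answer this question in the minimax sense, without their margin assumption. Our strategy continues its context, filters the new answers by reward, and discards the old context. On every mixture, it is an exact Gibbs sampler for KL-regularized policy optimization. Up to a statistical error, each round gains at least the value of the best KL-penalized policy update. Good answers therefore need to be covered only by the locally optimal reference policies.

Suppose that all mixture weights are at least $e^{-D}$, and that every policy with local margin below $\Delta$ has coverage $M$. Then $O(M+D/\Delta^2)$ queries suffice, whereas parallel sampling needs $\Theta(Me^D)$. For $D\ge\Delta^{-1}\log(1/\Delta)$ we prove a matching lower bound, even against strategies that know the model and the reward. Strategies that never discard context, including that of Yu et al., can be exponentially slower. Our method also attains a policy-gradient-type guarantee and tolerates reward errors that defeat every parallel method.

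## 1 Introduction

How much a large language model (LLM) can gain from extra computation, with its weights frozen, is a basic question about these models. The simplest form of test-time compute is best-of-$n$ (BoN) sampling, which draws $n$ independent answers and lets a reward model choose one. Its cost is set by *coverage*: an answer of probability $q$ takes about $1/q$ draws (Huang et al., 2025). For long answers, $q$ can be exponentially small.

Sequential TTC puts earlier answers back into the context, so that the sampling distribution moves. Such loops are effective optimizers in practice (Yang et al., 2024; Romera-Paredes et al., 2024). This suggests a first question:

> *Can a frozen model, shown nothing but its own answers, improve as a model trained by reinforcement learning does?*

Yu, Di, Gu and Zhou (2025) proposed a setting for this problem. Their LLM is the Bayesian predictor for a mixture of reference policies, and its pretraining data contain no rewards. They analyzed RF-SeqBoN, which appends to the context every answer above a reward threshold.

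Their guarantee has two limitations. It assumes that a single policy is the likeliest source of *every* answer above the threshold. Its budget is also at least of the order of the inverse probability that the unprompted model clears the threshold. Their central question therefore remains:

> *How many queries does sequential TTC need, and which strategy needs the fewest?*

We address both questions through the *local margin* of a policy, which measures how much better some other policy explains its rewarded answers. Our contributions are the following.

- **Limits of TTC.** Let $e^{-D}$ bound the mixture weights from below, and let $M$ bound the coverage coefficient of the policies with local margin below $\Delta$. Parallel strategies need $\Omega(Me^D)$ queries. Strategies that only append to their context can need $\Omega(e^D)$. Every strategy needs $\Omega(M+D/\Delta^2)$ when $D\ge\Delta^{-1}\log(1/\Delta)$.

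- **An optimal strategy.** *Generational Reward Filtering* (GenRF) sees only rewards and uses $O(M+D/\Delta^2)$ queries. The bound follows from a policy-improvement inequality that holds for every mixture and every reward.

- **Policy optimization without training.** For smooth policy classes, GenRF finds stationary points of the expected reward at rate $\epsilon^{-4}$. For $H$-step Markov reasoning it is globally near-optimal after $\mathrm{poly}(H)$ queries, while any constant gain costs BoN $e^{\Omega(H)}$. Errors in the reward model enter without a coverage factor.

Section 3 sets up the model, and Section 4 gives the lower bounds. Section 5 presents GenRF and its guarantees, Section 6 applies them, and Section 7 concludes. Full proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. Logarithms are natural, and $0\cdot\infty=0$. The symbols $O,\Omega,\Theta$ hide absolute constants, and $\tilde O$ also hides logarithms. Bounds stated without an accuracy parameter refer to a small constant regret.

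## 2 Related Work

**Parallel TTC.** Huang et al. (2025) characterize parallel sampling through coverage and reward-model error. Foster et al. (2025) show that coverage limits the computational efficiency of exploration with a base model in the worst case. In our bound, the coverage of the base model is replaced by that of the locally optimal reference policies.

**Sequential TTC.** Contexts built from self-generated, rewarded examples have been studied empirically by Agarwal et al. (2024) and Monea et al. (2024). Their training-time counterpart is reward-weighted regression, whose monotonicity goes back to Dayan and Hinton (1997); see also Peters and Schaal (2007). Our local margin is the gain in their surrogate objective. Liu et al. (2026) give finite-sample bounds for filtered fine-tuning, assuming that the filtered distribution belongs to the model class. We need no such closure.

**Theory of TTC.** The closest work is Yu et al. (2025), whose model we use. Several other models have been analyzed. Bateni et al. (2025) study oracles whose output quality depends only on the scores in the context. Azarmehr et al. (2026) find the optimal backtracking strategy for a known Markov chain. Wolf et al. (2026) obtain exponential savings from feedback that locates the first wrong step.

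Two recent papers connect prompting with policy optimization. Kaneko and Baldwin (2026) construct attention weights that mimic a REINFORCE update, without a convergence guarantee. Fan (2026) relates the two through Gibbs posteriors over outputs.

**Techniques.** Griffiths and Kalish (2007) observed that iterated Bayesian learning is a Gibbs sampler, and Ren et al. (2024) applied iterated learning to LLMs with filtering. Gibbs samplers with selection appear in Watkins and Buttkewitz (2014). Tilting by an expected utility through simulated replicates appears in Müller (1999), and Poisson auxiliary variables in Zhang and De Sa (2019). Sampling a posterior by letting a predictor continue its own output is the predictive resampling of Fong et al. (2023). Our exponential-moment argument is in the style of Zhang (2006). To our knowledge, the query bounds that we obtain from these ideas, and all our lower bounds, are new.

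## 3 Preliminaries

**Task Description.** We fix a prompt and omit it from the notation. The answers form a finite set $\mathcal A$, with reward $r:\mathcal A\to[0,1]$. A *context* is a finite list of answers.

**Definition 3.1 (Strategies).** A *strategy* with budget $n$ makes at most $n$ queries. In each, it chooses a context $h$ made of previously generated answers, of any length and with repetitions allowed. It then receives $a\sim\pi_{\rm LLM}(\cdot\mid h)$ and $r(a)$. Finally it returns one generated answer $\hat a$. A strategy is

- *parallel* if every context is empty;
- *append-only* if every context is a prefix of one list, which only grows and has length at most $n$;
- *omniscient* if it may depend on the entire model and on $r$.

Both versions of RF-SeqBoN analyzed by Yu et al. are append-only. The regret against a comparator distribution $\pi^\star$ is $\mathbb E_{\pi^\star}[r]-\mathbb E[r(\hat a)]$.

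**Pretraining of LLM.** Let $\{\pi^\tau:\tau\in\mathcal T\}$ be distributions on $\mathcal A$, called *reference policies*, with prior $p$. The set $\mathcal T$ is finite unless we say otherwise. For $h=(a_1,\dots,a_m)$, put
$$\pi^\tau(h)=\prod_{i=1}^m\pi^\tau(a_i),\qquad P(h)=\mathbb E_{\tau\sim p}\,\pi^\tau(h),\qquad p(\tau\mid h)=\frac{p(\tau)\pi^\tau(h)}{P(h)}.$$

**Assumption 3.2 (Yu et al., 2025).** Whenever $P(h)>0$, we have $\pi_{\rm LLM}(\cdot\mid h)=\mathbb E_{\tau\sim p(\cdot\mid h)}\,\pi^\tau$.

Only contexts with $P(h)>0$ may be queried. This is our only standing assumption on the LLM.

**Local Margin.** Let $J(\tau)=\mathbb E_{\pi^\tau}[r]$.

**Definition 3.3.** The *local margin* of $\tau$ is
$$\Gamma(\tau)=\sup_{\sigma\in\mathcal T}\Gamma(\tau,\sigma),\qquad \Gamma(\tau,\sigma)=\mathbb E_{a\sim\pi^\tau}\Big[r(a)\log\frac{\pi^\sigma(a)}{\pi^\tau(a)}\Big].$$
We call $\tau$ *$\Delta$-stable* if $\Gamma(\tau)<\Delta$.

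To interpret this, consider the KL-penalized objective of trust-region policy optimization (Schulman et al., 2015),
$$\Phi(\tau,\sigma)=J(\sigma)-J(\tau)-\mathrm{KL}(\pi^\tau\|\pi^\sigma).$$
Let $\psi(a)=\pi^\sigma(a)-\pi^\tau(a)-\pi^\tau(a)\log\frac{\pi^\sigma(a)}{\pi^\tau(a)}\ge0$. Then $\sum_a\psi(a)=\mathrm{KL}(\pi^\tau\|\pi^\sigma)$ and $\Gamma(\tau,\sigma)=J(\sigma)-J(\tau)-\sum_a r(a)\psi(a)$. Hence
$$\Phi(\tau,\sigma)\le\Gamma(\tau,\sigma)\le J(\sigma)-J(\tau).\tag{1}$$
A stable policy is thus locally optimal: no trust-region step within the family has value $\Delta$ or more. Also, $\Gamma(\tau)\ge0$ always, with equality at every maximizer of $J$.

**Definition 3.4.** Following Huang et al. (2025), let $M^\epsilon_\tau$ be the least $M\ge1$ with $\sum_a(\pi^\star(a)-M\pi^\tau(a))_+\le\epsilon$, or $\infty$ if there is none. An instance belongs to $\mathcal C_\epsilon(D,\Delta,M)$ if $p(\tau)\ge e^{-D}$ for all $\tau$, and $M^\epsilon_\tau\le M$ for every $\Delta$-stable $\tau$.

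**Remark 3.5.** For every $\Delta>0$, every instance belongs to such a class, possibly with $M=\infty$. Nothing is required of the coverage of unstable policies. The margin of Yu et al. asks one policy to beat all others on each high-reward answer. The local margin is an average, and the better policy $\sigma$ may depend on $\tau$.

## 4 Fundamental Limits of Test-Time Compute

In the next three results, a unique answer $a^\star$ has reward $1$, the comparator is the point mass at $a^\star$, and every stable policy has $\pi^\tau(a^\star)\ge1/M$. The instances then lie in $\mathcal C_\epsilon$ for every $\epsilon$, so we drop the subscript. All three bounds hold for omniscient strategies.

**Proposition 4.1 (Parallel strategies).** *Let $D\ge1$, $M\ge2$ and $\Delta\le1/12$. On some instance in $\mathcal C(D,\Delta,M)$, every parallel strategy with $n\le Me^D/2$ has regret at least $1/4$.*

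BoN matches this bound, because $\pi_{\rm LLM}(\cdot\mid\emptyset)\ge e^{-D}\pi^\tau$ for every $\tau$. Growing the context does not remove the exponential cost.

**Theorem 4.2 (Append-only strategies).** *Let $D\ge3$. On some instance in $\mathcal C(D,\frac1{600D},4)$, every append-only strategy with $n\le e^D/8$ has regret at least $1/4$.*

GenRF solves this instance with $O(D^3)$ queries. RF-SeqBoN is therefore exponentially suboptimal, whatever its threshold and burn-in. Our main lower bound covers all strategies.

**Theorem 4.3 (All strategies).** *There is an absolute constant $c_0>0$ with the following property. Let $\Delta\le1/5000$, $D\ge\Delta^{-1}\log(1/\Delta)$ and $M\ge20$. On some instance in $\mathcal C(D,\Delta,M)$, every strategy with*
$$n\le c_0\big(M+D/\Delta^2\big)$$
*has regret at least $1/40$.*

*Proof Sketch.* The instance has $\Theta(1/\Delta)$ stages. Leaving a stage requires a context that selects a rare *gate* policy. The gate is hidden by exponentially many decoys until the context holds $\Theta(D)$ distinct *keys*, so repeating a key is useless. Keys arrive at rate $O(\Delta)$, and each stage costs $\Omega(D/\Delta)$ queries.

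The difficulty is that stacking such stages would multiply their prior penalties, giving weights $e^{-\Theta(D/\Delta)}$. We avoid this by letting later policies lower the probability of old keys again. Those policies can then have large prior weight without offering a shortcut. ∎

These are worst-case bounds. The next result shows that a margin of our kind is also needed family by family. Call a strategy *score-based* if it selects each context as a list of distinct past queries, using only the observed rewards and its own randomness. BoN, RF-SeqBoN, top-$k$ selection, sliding windows and GenRF are all score-based.

**Proposition 4.4.** *Fix the policies, the reward and an index $\tau$. Suppose that*
$$\mathbb E_{\pi^\tau}\big[\log(\pi^\sigma(a)/\pi^\tau(a))\mid r(a)=v\big]<0$$
*for all $\sigma\ne\tau$ and all reward values $v$ that occur under $\pi^\tau$. Then there is $s\in(0,1]$ such that, for every prior with $p(\tau)\ge1-\delta\ge1/2$, the first $n$ answers of any score-based strategy are within total variation $n|\mathcal T|(2\delta)^s$ of independent draws from $\pi^\tau$.*

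## 5 Optimal Test-Time Compute by Filtering and Forgetting

Theorem 4.2 shows that a good strategy must discard context. Ours replaces the whole context in every round.

---

**Algorithm 1: Generational Reward Filtering (GenRF)**

**Require:** mean batch size $N$, number of rounds $T$.

1. Set $h_1=\emptyset$.
2. **For** $t=1,\dots,T$:
   - *Continue.* Draw $m\sim\mathrm{Poisson}(N)$. For $i=1,\dots,m$, sample $a_i\sim\pi_{\rm LLM}(\cdot\mid h_t,a_1,\dots,a_{i-1})$.
   - *Filter.* Keep each $a_i$ independently with probability $r(a_i)$.
   - *Forget.* Let $h_{t+1}$ be the list of kept answers, and discard $h_t$.

**Best output:** the generated answer of highest reward (one new draw if there is none).

**Fresh output:** one new draw from $\pi_{\rm LLM}(\cdot\mid h_t)$, with $t$ uniform on $[T]$.

---

Within a round, the model sees all its new answers, including poor ones. This makes it commit to a single reference policy. The Poisson batch size makes the normalizing constant of the filter equal to $e^{NJ(\tau)}$, which is how the expected reward enters.

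The first theorem allows any measurable index set $\mathcal T$. For this purpose define
$$D_N=\sup_{\sigma}\,\inf_{\eta\ge0}\Big\{N\eta-\log p\big(\{\sigma':\pi^{\sigma'}\ge e^{-\eta}\pi^\sigma\text{ on }\mathcal A\}\big)\Big\}.$$
If all prior weights are at least $e^{-D}$, then taking $\eta=0$ gives $D_N\le D$.

**Theorem 5.1 (GenRF is policy optimization).** *For every mixture and every reward, GenRF can be coupled with a Markov chain $\tau_1,\tau_2,\dots$ such that $\tau_t\sim p(\cdot\mid h_t)$ and, given $\tau_t$ and the past, the answers of round $t$ are independent draws from $\pi^{\tau_t}$. Moreover:*

*(a) The chain is reversible with respect to $\mu_N(d\tau)\propto e^{NJ(\tau)}p(d\tau)$ and converges to it.*

*(b) Almost surely,*
$$\mathbb E[J(\tau_{t+1})\mid\tau_t]\ \ge\ J(\tau_t)+\Gamma(\tau_t)-\frac{D_N}{N}.$$

*(c) If $\hat\tau=\tau_t$ with $t$ uniform on $[T]$, then $\mathbb E\,\Gamma(\hat\tau)\le\frac1T+\frac{D_N}N$.*

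**Remark 5.2.** The law $\mu_N$ maximizes $\mathbb E_\mu J-\frac1N\mathrm{KL}(\mu\|p)$. For finite $\mathcal T$, it follows that $\mathbb E_{\mu_N}J\ge J(\tau)-\frac1N\log\frac1{p(\tau)}$ for every $\tau$. In the long run GenRF thus competes with the best reference policy on every instance. Parts (b) and (c) say what happens in polynomial time, without any mixing assumption.

We can now state our main upper bound. It allows any comparator.

**Theorem 5.3 (Optimal query complexity).** *Let $\epsilon\in(0,\frac12]$, $\Delta\in(0,1]$ and $D\ge1$, and take any instance in $\mathcal C_\epsilon(D,\Delta,M)$. Choose*
$$T\ge4/\Delta,\qquad N\ge4D/\Delta,\qquad NT\ge2M.$$
*Run GenRF $R=\lceil4\log(1/\epsilon)\rceil$ times independently, stopping after at most $2RTN$ queries in total, and return the best answer. The regret is at most $3\epsilon$. In particular, it suffices to take*
$$n=O\Big(\Big(M+\frac{D}{\Delta^2}\Big)\log\frac1\epsilon\Big).$$

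Together with Theorem 4.3, this shows that **the minimax query complexity of sequential TTC is $\Theta(M+D/\Delta^2)$** in the range of that theorem. The parallel complexity is $\Theta(Me^D)$. In the worst case, knowing the model, reading the answers and repeating them save only a constant factor.

**Remark 5.4.** If the parameters are unknown, one can fix $NT$ and try $T=1,2,4,\dots$, at a logarithmic cost.

**Remark 5.5.** Both theorems hold, with the same proofs, if any filter $w:\mathcal A\to[0,1]$ replaces $r$ in the filtering step and in the definitions of $J$ and $\Gamma$. This gives a converse to Proposition 4.4. If one of its conditional expectations is positive, then $\tau$ has a margin $\Gamma_w>0$ for $w=\mathbf 1\{r=v\}$. By part (b), one round with $N=2D/\Gamma_w$ leaves $\tau$ with probability at least $\Gamma_w/2$.

Our next guarantee concerns the policy behind the fresh output, and allows the reward model to be wrong. Let $r^\circ:\mathcal A\to[0,1]$ be the true reward, and define $J^\circ$ and $\Phi^\circ$ from it. The algorithm still sees only $r$. Put
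$$\epsilon_{\rm RM}=\sup_\tau\big|\mathbb E_{\pi^\tau}[r-r^\circ]\big|.$$

**Corollary 5.6.** *For every mixture,*
$$\mathbb E\,\sup_\sigma\Big\{J^\circ(\sigma)-J^\circ(\hat\tau)-\mathrm{KL}(\pi^{\hat\tau}\|\pi^\sigma)\Big\}\le\frac1T+\frac{D_N}N+2\epsilon_{\rm RM}.$$

**Remark 5.7.** With an exact reward, $O(D/\epsilon^2)$ expected queries thus steer any mixture to an $\epsilon$-fixed point of trust-region optimization. Appendix B.3 shows that this rate is optimal in the range of Theorem 4.3. It also shows that the coefficient $1$ of the KL term is sharp: any fixed smaller coefficient requires order $e^D$ queries.

## 6 Case Studies

**Smooth Policy Classes.** Let $\mathcal T\subset\mathbb R^d$ be a convex body of diameter $\rho$, with prior density at least $e^{-\kappa}/\mathrm{vol}(\mathcal T)$. Suppose that each map $\tau\mapsto\log\pi^\tau(a)$ is $G$-Lipschitz with $\beta$-Lipschitz gradient. This covers linear softmax policies and smooth softmax networks with bounded weights. Let
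$$\mathcal G(\tau)=\beta\big(\mathrm{Proj}_{\mathcal T}(\tau+\nabla J(\tau)/\beta)-\tau\big)$$
be the projected policy gradient.

**Corollary 6.1.** *For every reward,*
$$\mathbb E\|\mathcal G(\hat\tau)\|^2\le2\beta\Big(\frac1T+\frac{1+\kappa+d\log(1+NG\rho)}N\Big).$$

Hence $\tilde O(\beta^2(d+\kappa)/\epsilon^4)$ expected queries reach an $\epsilon$-stationary policy. The exponent of $\epsilon$ is the one in the standard guarantee for REINFORCE (Yuan et al., 2022). GenRF attains it without computing a gradient or changing a weight.

**Multi-Step Reasoning.** Let an answer be a sequence $(y_1,\dots,y_H)\in[V]^H$, with $V\ge2$ and $y_0=1$. A policy draws $y_i\sim\tau_i(\cdot\mid y_{i-1})$. Under the prior, the rows $\tau_i(\cdot\mid y)$ are independent and uniform among distributions with all entries at least $\alpha$, where $0<\alpha<1/V$. The true reward is
$$r^\circ=\frac1H\sum_{i=1}^H r_i(y_{i-1},y_i),$$
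with unknown functions $r_i$ taking values in $[0,1]$. The reward model $r$ is arbitrary and scores only complete answers. Let $J^\star=\max_\tau J^\circ(\tau)$, and let $\bar r$ be the mean of $r^\circ$ over $[V]^H$.

**Theorem 6.2.** *For $N\ge1$, the fresh output of GenRF satisfies*
$$J^\star-\mathbb E\,r^\circ(\hat a)\le\sqrt{\frac{8H}{\alpha^3}\Big(\frac1T+\frac{1+HV^2\log(2HN)}N+2\epsilon_{\rm RM}\Big)},$$
*and $J^\star\ge(1-2V\alpha)\max_a r^\circ(a)$. Every parallel strategy has $\mathbb E\,r^\circ(\hat a)\le\bar r+\sqrt{2\log(n)/H}$.*

With an exact reward, GenRF is within $\epsilon$ of $J^\star$ after $\tilde O(H^3V^2\alpha^{-6}\epsilon^{-4})$ expected queries. Any constant gain over $\bar r$ costs BoN $e^{\Omega(H)}$ queries. No margin is assumed here.

**Reward Hacking.** Yu et al. left sequential TTC under mis-specified rewards open, noting that feedback might amplify the errors. Corollary 5.6 bounds the damage at every budget, even when $r$ is wrong by $1$ on some answers. Feedback can also remove errors that parallel sampling cannot.

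**Proposition 6.3.** *For each $\delta\in(0,1/4]$ there are two instances with the same $r$, the same $\pi_{\rm LLM}(\cdot\mid\emptyset)$, and $\epsilon_{\rm RM}\le\delta$, such that the following holds for the true regret against the best reference policy.*

- *Every parallel strategy that is not told the instance has regret at least $3/20$ on one of them, whatever its budget.*
- *The fresh output of GenRF has regret at most $12\big(\frac1T+\frac{\log(1/\delta)}N\big)$ on both.*

## 7 Conclusion

A Bayesian mixture model that has never seen a reward performs policy optimization when its context is continued, filtered and replaced. Its cost then depends on the rarity of good policies only logarithmically, provided that the locally optimal policies cover good answers. The resulting rate $M+D/\Delta^2$ is optimal among all sequential strategies, and it cannot be reached without forgetting.

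## Appendix A. Proofs for Section 4

Throughout this appendix, $a_0$ has reward $0$ and receives all probability that is not assigned explicitly.

### A.1 Proof of Proposition 4.1

Let $r(b)=1/2$. A common policy, of prior $1-e^{-D}$, gives $b$ probability $1/4$. A rare policy, of prior $e^{-D}$, gives $b$ probability $1/2$ and $a^\star$ probability $1/M$.

The common policy has margin $\frac18\log2>\frac1{12}$, so the instance lies in the class. A parallel query returns $a^\star$ with probability $e^{-D}/M$. With probability at least $1/2$ no query does so, and the output then has reward at most $1/2$. ∎

### A.2 Proof of Theorem 4.2

Put $\delta=e^{-D}<1/16$ and $v=1/(100D)$, and let $r(b)=r(c)=1/2$. Consider four policies.

| $\tau$ | prior | $\pi^\tau(b)$ | $\pi^\tau(c)$ | $\pi^\tau(a^\star)$ |
|---|---|---|---|---|
| 0 | $1-3\delta$ | $v/2$ | $\delta$ | $0$ |
| 1 | $\delta$ | $v$ | $1/16$ | $0$ |
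| 2 | $\delta$ | $v\delta^2$ | $1/8$ | $0$ |
| 3 | $\delta$ | $v\delta^2e^{-1/\delta^2}$ | $1/4$ | $1/4$ |

Direct computation gives
$$\Gamma(0,1)\ge\frac{v\log2}4,\qquad\Gamma(1,2)=\frac{\log2}{32}-Dv,\qquad\Gamma(2,3)=\frac{\log2}{16}-\frac v2.$$
Each is at least $1/(600D)$. Only policy 3 is stable, so the instance lies in the class.

Call a query *lucky* if it returns $a^\star$, or if it returns $c$ from a context with no entry other than $a_0$. Consider the run up to the first lucky query. While the list contains only $a_0$, the only available answers are $a_0$ and $b$. The first entry of the list other than $a_0$ is therefore $b$. Every context is thus of one of two types.

*It contains only $a_0$.* Policy 0 gives $a_0$ the largest probability, so its posterior is at least $1-3\delta$. The query is lucky with probability at most $4\delta$.

*It contains $b$ and not $a^\star$.* Since $n\le1/\delta$ and $D\le1/\delta$,
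$$\frac{\pi^3(h)}{\pi^0(h)}\le e^{-1/\delta^2}\delta^{-n}=e^{nD-1/\delta^2}\le1.$$
Policy 3 has posterior at most $\delta/(1-3\delta)\le2\delta$, which bounds the probability of a lucky query.

Hence $a^\star$ appears with probability at most $4n\delta\le1/2$, and the regret is at least $1/4$. ∎

### A.3 Proof of Theorem 4.3

A single policy with $\pi(a^\star)=1/M$ forces regret at least $1/2$ when $n\le M/2$. It remains to build an instance that requires $\Omega(D/\Delta^2)$ queries, since we may then take the harder of the two.

**Step 1: the instance.** Set
$$u=10\Delta\le\frac1{500},\quad L=\Big\lfloor\frac1{20u}\Big\rfloor,\quad k=\Big\lfloor\frac D4\Big\rfloor,\quad K=\binom{2k}k,\quad\delta=\frac u{3kL}.$$
For $j\in[L]$, block $j$ consists of a set $B_j$ of $2k$ *keys* and one further answer $c_j$. All these answers have reward $19/20$. A policy has *finished* block $j$ if it gives probability $u/(2k)$ to each key of $B_j$ and $6u$ to $c_j$.

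There are three kinds of policies.

- **Decoys** $(j,S)$, for $j\in[L]$ and $S\subset B_j$ with $|S|=k$, each of weight $\delta^j/K$. The blocks before $j$ are finished. Each key in $S$ has probability $u/k$, and each other key of $B_j$ has probability $u/(2k)$.
- **Gates** $g_j$, for $j\in[L]$, of weight $\delta^{j+1}/K$. The blocks before $j$ are finished. Each key of $B_j$ has probability $u/k$, and $c_j$ has probability $3u$.
- **Final policies** $f_0,\dots,f_I$, each of weight $\delta^{L+1}/K$. All blocks are finished, and $f_i$ gives $a^\star$ probability $q_i=2^i\cdot\frac32u$. Here $I$ is the least index with $q_I\ge1/20$.

The prior is proportional to the weights. Every policy gives $a_0$ probability at least $1-7uL-\frac1{10}\ge\frac12$.

**Step 2: the prior weights are at least $e^{-D}$.** Since $I+1\le1/u\le k\le K$, the total weight is at most $2\sum_{j\ge1}\delta^j\le1$. Every prior weight is therefore at least $\delta^{L+1}4^{-k}$.

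We have $L+1\le1/(100\Delta)$ and $1/\delta\le D/\Delta^2$. The assumption on $D$ gives
$$\log(D/\Delta^2)=\log(\Delta D)+3\log(1/\Delta)\le4\Delta D.$$
Hence $(L+1)\log(1/\delta)+k\log4\le0.04D+0.35D\le D$.

**Step 3: only $f_I$ is stable.** With $\psi$ as in Section 3,
$$\Phi(\tau,\sigma)=\sum_{a\ne a_0}\pi^\tau(a)\log\frac{\pi^\sigma(a)}{\pi^\tau(a)}-\sum_{a\ne a_0}(1-r(a))\big(\pi^\sigma(a)-\pi^\tau(a)\big)-\psi(a_0).$$
The inequality $\log z\ge1-1/z$ gives
$$\psi(a_0)\le\frac{(\pi^\sigma(a_0)-\pi^\tau(a_0))^2}{\pi^\sigma(a_0)}\le2\big(\pi^\sigma(a_0)-\pi^\tau(a_0)\big)^2.$$

Consider the moves $(j,S)\to g_j$, $\;g_j\to(j+1,S')$ for $j<L$, and $g_L\to f_0$. Each takes mass $\frac72u$ from $a_0$. The first sum equals $\frac u2\log2$ for the first move, and $3u\log2-2u\log2$ for the other two. The second sum is at most $\frac7{40}u$. In all three cases,
$$\Phi\ge\frac u2\log2-\frac7{40}u-\frac{49}2u^2\ge\frac u{10}=\Delta.$$
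For $i<I$, the move $f_i\to f_{i+1}$ has $\Phi\ge q_i\log2-2q_i^2\ge q_i/2\ge\Delta$.

By (1), only $f_I$ is stable. It gives $a^\star$ probability at least $1/20$, so the instance lies in $\mathcal C(D,\Delta,M)$.

**Step 4: a context with few keys cannot open a gate.** Let
$$U_j=\{a_0\}\cup B_1\cup\dots\cup B_j\cup\{c_1,\dots,c_{j-1}\}.$$
Suppose that all entries of $h$ lie in $U_j$, and that $h$ contains at most $k$ distinct keys of $B_j$. We claim that
$$\pi_{\rm LLM}(\mathcal A\setminus U_j\mid h)\le5\delta.\tag{2}$$
The policies with mass outside $U_j$ are $g_j$ and those that have finished block $j$. All of them agree with every decoy $(j,S)$ on the earlier blocks, and give $a_0$ less probability than it does.

Choose $S$ to contain the keys of $B_j$ that occur in $h$. Then $\pi^{g_j}(h)\le\pi^{(j,S)}(h)$, and comparing weights gives $p(g_j\mid h)\le\delta$.

A policy that has finished block $j$ gives each key of $B_j$ probability $u/(2k)$. Its likelihood is therefore at most that of *every* decoy $(j,S)$. These decoys have total weight $\delta^j$. The policies that have finished block $j$ have total weight at most $2\sum_{i>j}\delta^i\le4\delta^{j+1}$, so their total posterior is at most $4\delta$. This proves (2).

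**Step 5: counting queries.** Start in stage 1. In stage $j$, call a query a *hit* if its answer lies in $B_j$, and a *leak* if its answer lies outside $U_j$. Stage $j$ ends at its $k$-th hit. Stop at the first leak or at the end of stage $L$.

Before any query in stage $j$, all generated answers lie in $U_j$, and fewer than $k$ lie in $B_j$. By (2), the query leaks with probability at most $5\delta$. It hits with probability at most $2u$, because every policy gives $B_j$ at most this mass.

Generating $a^\star$ requires a leak or $kL$ hits. By the union bound and Markov's inequality, for $n\le kL/(8u)$ its probability is at most
$$5\delta n+\frac{2un}{kL}\le\frac5{24}+\frac14<\frac12.$$
The regret is then at least $\frac12\cdot\frac1{20}$. Finally, $k\ge D/5$ and $L\ge1/(400\Delta)$, so $kL/(8u)\ge D/(160000\,\Delta^2)$. ∎

### A.4 Proof of Proposition 4.4

Consider the function $s\mapsto\mathbb E_{\pi^\tau}[(\pi^\sigma(a)/\pi^\tau(a))^s\mid r(a)=v]$. If the ratio can vanish, its limit as $s\downarrow0$ is below $1$. Otherwise it equals $1$ at $s=0$ and has negative derivative there. There are finitely many pairs $(\sigma,v)$, so some $s\in(0,1]$ makes all these functions at most $1$.

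Run the strategy against an oracle that ignores the context and draws from $\pi^\tau$. Condition on all rewards and on the randomness of the strategy. The $i$-th context $h_i$ is then a fixed list of distinct queries, and their answers are independent. Hence $\mathbb E(\pi^\sigma(h_i)/\pi^\tau(h_i))^s\le1$. Using $\min\{1,z\}\le z^s$, for $\sigma\neq\tau$ we get
$$\mathbb E\,p(\sigma\mid h_i)\le\mathbb E\min\Big\{1,\,2\delta\,\frac{\pi^\sigma(h_i)}{\pi^\tau(h_i)}\Big\}\le(2\delta)^s.$$
The total variation distance between $\pi_{\rm LLM}(\cdot\mid h_i)$ and $\pi^\tau$ is at most $\sum_{\sigma\ne\tau}p(\sigma\mid h_i)$. Coupling this run with the real one, query by query, proves the claim. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 5.1

**The coupling.** By Assumption 3.2, $\pi_{\rm LLM}(a\mid h)=P(h,a)/P(h)$. Given the past and $m$, the batch of round $t$ therefore has law
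$$\frac{P(h_t,a_1,\dots,a_m)}{P(h_t)}=\int\prod_{i=1}^m\pi^\tau(a_i)\,p(d\tau\mid h_t).$$
We may thus generate the round by first drawing $\tau_t\sim p(\cdot\mid h_t)$ and then drawing $\mathrm{Poisson}(N)$ independent answers from $\pi^{\tau_t}$.

Given $\tau_t=\tau$, Poisson thinning shows that $h_{t+1}$ has $\mathrm{Poisson}(NJ(\tau))$ entries. They are independent, with law proportional to $r\pi^\tau$. So $h_{t+1}=h$ with probability
$$F_\tau(h)=e^{-NJ(\tau)}\,W(h)\,\pi^\tau(h),\qquad W(a_1,\dots,a_\ell)=\frac{N^\ell}{\ell!}\prod_{i=1}^\ell r(a_i).\tag{3}$$
The factor $W$ does not depend on $\tau$.

The law of $\tau_t$ is absolutely continuous with respect to $p$, and there are only countably many contexts. Hence $P(h_{t+1})>0$ almost surely, and the process is well defined. All sums below range over contexts with $P(h)>0$.

**Part (a).** The transition kernel is $\mathsf K(\tau,d\sigma)=\sum_hF_\tau(h)\frac{\pi^\sigma(h)}{P(h)}p(d\sigma)$. By (3),
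$$e^{NJ(\tau)}p(d\tau)\,\mathsf K(\tau,d\sigma)=p(d\tau)\,p(d\sigma)\sum_h\frac{W(h)\,\pi^\tau(h)\,\pi^\sigma(h)}{P(h)}.$$
This is symmetric in $\tau$ and $\sigma$, which proves reversibility. The empty context shows that $\mathsf K(\tau,\cdot)\ge e^{-N}p$, so Doeblin's condition gives convergence.

**Part (b).** Condition on $\tau_t=\tau$, and write $h=h_{t+1}$ and $\tau'=\tau_{t+1}$. By (3),
$$\begin{aligned}
\mathbb E\Big[\frac{P(h)}{\pi^\tau(h)}\,e^{-N(J(\tau')-J(\tau))}\Big]
&=\int\sum_{h:F_\tau(h)>0}e^{-NJ(\sigma)}W(h)\,\pi^\sigma(h)\,p(d\sigma)\\
&\le\int\sum_hF_\sigma(h)\,p(d\sigma)\le1.
\end{aligned}$$
Jensen's inequality gives
$$N\,\mathbb E[J(\tau')-J(\tau)]\ge\mathbb E\log\frac{P(h)}{\pi^\tau(h)}.\tag{4}$$

Fix $\sigma$ with $\Gamma(\tau,\sigma)>-\infty$, fix $\eta\ge0$, and let $\mathcal B=\{\sigma':\pi^{\sigma'}\ge e^{-\eta}\pi^\sigma\}$. Then $P(h)\ge p(\mathcal B)\,e^{-\eta|h|}\,\pi^\sigma(h)$.

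The expected number of copies of $a$ in $h$ is $Nr(a)\pi^\tau(a)$. In particular $\mathbb E|h|\le N$, and
$$\mathbb E\log\frac{P(h)}{\pi^\tau(h)}\ge N\,\Gamma(\tau,\sigma)-N\eta+\log p(\mathcal B).$$
Optimizing over $\eta$ and then over $\sigma$, and substituting into (4), proves (b).

**Part (c).** Take expectations in (b) and sum over $t\in[T]$. The values of $J$ telescope and lie in $[0,1]$, so $\sum_t\mathbb E\,\Gamma(\tau_t)\le1+TD_N/N$. ∎

### B.2 Proof of Theorem 5.3

First ignore the cap on the number of queries. Theorem 5.1(c) gives $\mathbb E\,\Gamma(\hat\tau)\le\Delta/2$. Since $\Gamma\ge0$, Markov's inequality yields
$$\sum_{t=1}^T\mathbb P(\tau_t\text{ is stable})\ge T/2.\tag{5}$$

Fix $s\in[0,1]$. Let $\mathcal A_s=\{a:r(a)>s\}$ and $y=(\pi^\star(\mathcal A_s)-\epsilon)_+$. By Definition 3.4, every stable $\tau$ has $\pi^\tau(\mathcal A_s)\ge y/M$. Given the past and a stable $\tau_t$, round $t$ therefore produces an answer in $\mathcal A_s$ with probability at least
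$$\theta=1-e^{-Ny/M}\ge\tfrac12\min\{1,Ny/M\}.$$
Since $T\ge4$ and $NT\ge2M$, we have $\theta T\ge y$.

Let $q$ be the probability that one run produces an answer in $\mathcal A_s$. Split this event according to the first successful round, and use (5):
$$q\ge\theta\sum_{t=1}^T\mathbb P(\tau_t\text{ is stable and no earlier round succeeds})\ge\theta T\Big(\frac12-q\Big).$$
Thus $q\ge\frac{\theta T}{2(1+\theta T)}\ge\frac y4$.

All $R$ runs fail with probability at most $e^{-Ry/4}\le\epsilon^y\le1-y+y\epsilon$, where the last step uses convexity in $y$. Hence
$$\mathbb P(r(\hat a)>s)\ge y-\epsilon\ge\pi^\star(\mathcal A_s)-2\epsilon.$$
Integrating over $s\in[0,1]$ bounds the regret by $2\epsilon$.

The total number of queries is Poisson with mean $RTN\ge8\log(1/\epsilon)$. By the Chernoff bound, it exceeds $2RTN$ with probability at most $e^{-RTN/3}\le\epsilon$. The cap therefore adds at most $\epsilon$ to the regret. ∎

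### B.3 Proof of Corollary 5.6 and Remark 5.7

By the definition of $\epsilon_{\rm RM}$ and by (1),
$$\Phi^\circ(\tau,\sigma)\le\Phi(\tau,\sigma)+2\epsilon_{\rm RM}\le\Gamma(\tau)+2\epsilon_{\rm RM}.$$
The corollary follows from Theorem 5.1(c).

For the remark, consider strategies that output a context $h$ of generated answers, and let $\hat\tau\sim p(\cdot\mid h)$.

*The rate.* In Appendix A.3, every policy except $f_I$ has $\sup_\sigma\Phi\ge\Delta$. If $\mathbb E\sup_\sigma\Phi(\hat\tau,\sigma)\le\Delta/10$, then $\mathbb P(\hat\tau=f_I)\ge0.9$. Continuing $h$ for 20 more queries then produces $a^\star$ with probability at least $0.9(1-e^{-1})>1/2$. By Step 5, this requires $\Omega(D/\Delta^2)$ queries in total.

*The coefficient.* Put a coefficient $\lambda\in(0,1)$ in front of the KL term. Let the common policy be the point mass at $a_0$. Let a policy of prior $e^{-D}$ give probability $\lambda$ to $a_0$ and $1-\lambda$ to $a^\star$. The step from the first to the second has value $1-\lambda+\lambda\log\lambda>0$.

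Until $a^\star$ appears, the second policy has posterior at most $e^{-D}$. After $n$ queries, $\hat\tau$ is therefore still the common policy with probability at least $1-(n+1)e^{-D}$. ∎

## Appendix C. Proofs for Section 6

The bounds on $D_N$ below use the volume argument of Blum and Kalai (1999).

### C.1 Proof of Corollary 6.1

Let $\xi=1/(1+NG\rho)$. The set $(1-\xi)\sigma+\xi\mathcal T$ lies in $\mathcal T$ and has prior mass at least $e^{-\kappa}\xi^d$. Each of its members $\sigma'$ satisfies $\pi^{\sigma'}\ge e^{-\xi G\rho}\pi^\sigma$. Hence $D_N\le1+\kappa+d\log(1+NG\rho)$.

We have $\nabla J(\tau)=\mathbb E_{\pi^\tau}[r\,\nabla\log\pi^\tau]$ and $0\le r\le1$. Smoothness therefore gives
$$\Gamma(\tau,\sigma)\ge\langle\nabla J(\tau),\sigma-\tau\rangle-\frac\beta2\|\sigma-\tau\|^2.$$
Take $\sigma=\tau+\mathcal G(\tau)/\beta$. The optimality condition for the projection gives $\langle\nabla J(\tau),\sigma-\tau\rangle\ge\beta\|\sigma-\tau\|^2$. Thus $\Gamma(\tau)\ge\|\mathcal G(\tau)\|^2/(2\beta)$, and Theorem 5.1(c) completes the proof. ∎

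### C.2 Proof of Theorem 6.2

**Prior mass.** The parameter set is convex, of dimension at most $HV^2$. Let $\xi=1/(2HN)$. Every $\sigma'\in(1-\xi)\sigma+\xi\mathcal T$ satisfies $\pi^{\sigma'}\ge(1-\xi)^H\pi^\sigma\ge e^{-1/N}\pi^\sigma$. Hence $D_N\le1+HV^2\log(2HN)$.

**Every suboptimal policy can be improved.** We use the greedy mixture step of Kakade and Langford (2002). Fix $\tau$, let $g=J^\star-J^\circ(\tau)$, and define
$$Q_i(y,y')=\frac1Hr_i(y,y')+\frac1H\,\mathbb E_{\pi^\tau}\Big[\sum_{j>i}r_j(y_{j-1},y_j)\,\Big|\,y_i=y'\Big].$$
Let $\tau^+_i(\cdot\mid y)$ maximize $\sum_{y'}(q(y')-\tau_i(y'\mid y))\,Q_i(y,y')$ over admissible rows $q$. Call the maximum $A_i(y)$, so that $A_i(y)\ge0$.

For any $\sigma$, replace the transitions of $\tau$ by those of $\sigma$, one step at a time from the first. This gives
$$J^\circ(\sigma)-J^\circ(\tau)\le\sum_{i=1}^H\mathbb E_{\pi^\sigma}A_i(y_{i-1}).$$
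Under $\pi^\tau$, every value of $y_{i-1}$ has probability at least $\alpha$ when $i\ge2$, and $y_0$ is fixed. Taking $\sigma$ optimal, we get $\sum_i\mathbb E_{\pi^\tau}A_i(y_{i-1})\ge\alpha g$.

Let $z_i=\tau_i^+(y_i\mid y_{i-1})/\tau_i(y_i\mid y_{i-1})-1$. Under $\pi^\tau$,
$$z_i\ge-1,\qquad\mathbb E[z_i\mid y_0,\dots,y_{i-1}]=0,\qquad\mathbb Ez_i^2\le1/\alpha,\qquad\mathbb E[r^\circ z_i]=\mathbb EA_i(y_{i-1}).$$
Now take $\sigma=\tau+s(\tau^+-\tau)$ with $0\le s\le1/2$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, we have $\log(\pi^\sigma/\pi^\tau)\ge\sum_i(sz_i-s^2z_i^2)$. The right-hand inequality in (1), applied to $r^\circ$, then gives
$$\Phi^\circ(\tau,\sigma)\ge\mathbb E_{\pi^\tau}\Big[(1+r^\circ)\log\frac{\pi^\sigma}{\pi^\tau}\Big]\ge s\alpha g-\frac{2s^2H}\alpha.$$
The choice $s=\alpha^2g/(4H)$ yields $\Phi^\circ(\tau,\sigma)\ge\alpha^3g^2/(8H)$.

The fresh output has expected true reward $\mathbb EJ^\circ(\hat\tau)$. Corollary 5.6 and Jensen's inequality now give the stated regret bound.

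**The value of $J^\star$.** Let $(y_i^\star)$ maximize $r^\circ$. Consider the policy that emits $y_i^\star$ with probability $1-(V-1)\alpha$, whatever $y_{i-1}$ is. Each consecutive pair is correct with probability at least $1-2V\alpha$. Since $r_i\ge0$, we get $J^\star\ge(1-2V\alpha)\max r^\circ$.

**Parallel strategies.** The rows are independent with uniform mean, so $\pi_{\rm LLM}(\cdot\mid\emptyset)$ is uniform on $[V]^H$. Changing one symbol changes $r^\circ$ by at most $2/H$. The bounded-differences inequality (McDiarmid, 1989) gives $\mathbb Ee^{\lambda(r^\circ-\bar r)}\le e^{\lambda^2/(2H)}$ for all $\lambda$. The expected maximum of $n$ draws is therefore at most $\bar r+\sqrt{2\log(n)/H}$. ∎

### C.3 Proof of Proposition 6.3

The answers $a_0,b,e_1,e_2$ have scores $r=0,\frac12,1,1$. In instance $i\in\{1,2\}$, the true reward equals $r$ except that $r^\circ(e_{3-i})=0$. There are two policies, with the remaining mass on $a_0$.

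| policy | prior | $b$ | $e_i$ | $e_{3-i}$ |
|---|---|---|---|---|
| common | $1-\delta$ | $1/4$ | $0$ | $2\delta/5$ |
| rare | $\delta$ | $1/2$ | $2/5$ | $2\delta/5$ |

Here $\epsilon_{\rm RM}=2\delta/5$, and the rare policy has true value $13/20$.

The unprompted model gives each of $e_1,e_2$ probability $2\delta/5$, so it is the same in both instances. A parallel strategy thus has the same output law in both. Averaged over the two instances, every answer has true reward at most $1/2$. The regret is therefore at least $3/20$ in one of them.

The common policy has margin $\frac18\log2>\frac1{12}$. By Theorem 5.1(c), $\hat\tau$ is the common policy with probability at most $12(\frac1T+\frac{\log(1/\delta)}N)$. This probability bounds the regret of the fresh output. ∎

## Appendix D. Limitations and Discussion

**Scope of optimality.** The rate is minimax over $\mathcal C_\epsilon(D,\Delta,M)$, at constant accuracy and for $D\ge\Delta^{-1}\log(1/\Delta)$. We do not determine it for smaller $D$, and specialized strategies can be faster on particular instances.

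**Partial credit.** Jensen's inequality gives $\Gamma(\tau)\le J(\tau)\log(1/J(\tau))$. A policy that almost never earns reward is therefore stable. The exponential savings rely on rewards that give credit to imperfect answers.

**The model.** Like Yu et al., we assume exact Bayesian prediction, including on contexts that are rare in pretraining. A total variation error of $\zeta$ per query adds at most $n\zeta$ to the regret. GenRF also uses contexts of order $N$ answers. We have not tested how closely trained LLMs meet these conditions.

## References

Agarwal, R., et al. (2024). Many-shot in-context learning. *NeurIPS*.

Azarmehr, A., Behnezhad, S., and Ghafari, A. (2026). Caterpillar of Thoughts: The optimal test-time algorithm for large language models. arXiv:2603.22784.

Bateni, M., Cohen-Addad, V., Gu, Y., Lattanzi, S., Meierhans, S., and Mohri, C. (2025). Algorithmic thinking theory. arXiv:2512.04923.

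Blum, A., and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning* 35.

Dayan, P., and Hinton, G. (1997). Using expectation-maximization for reinforcement learning. *Neural Computation* 9.

Fan, J. (2026). Unifying ICL, SFT, KL-regularized RL through a Bayesian lens. arXiv:2609.05111.

Fong, E., Holmes, C., and Walker, S. (2023). Martingale posterior distributions. *JRSS B* 85.

Foster, D., Mhammedi, Z., and Rohatgi, D. (2025). Is a good foundation necessary for efficient reinforcement learning? *COLT*.

Griffiths, T., and Kalish, M. (2007). Language evolution by iterated learning with Bayesian agents. *Cognitive Science* 31.

Huang, A., et al. (2025). Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. *ICML*.

Kakade, S., and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

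Kaneko, M., and Baldwin, T. (2026). In-context learning as implicit policy gradient. arXiv:2607.23153.

Liu, C., Dong, Y., Shen, Y., and Lei, Q. (2026). A task-centric theory for iterative self-improvement with easy-to-hard curricula. arXiv:2602.10014.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.

Monea, G., Bosselut, A., Brantley, K., and Artzi, Y. (2024). LLMs are in-context reinforcement learners. arXiv:2410.05362.

Müller, P. (1999). Simulation-based optimal design. *Bayesian Statistics* 6.

Peters, J., and Schaal, S. (2007). Reinforcement learning by reward-weighted regression for operational space control. *ICML*.

Ren, Y., et al. (2024). Bias amplification in language model evolution: An iterated learning perspective. *NeurIPS*.

Romera-Paredes, B., et al. (2024). Mathematical discoveries from program search with large language models. *Nature* 625.

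Schulman, J., et al. (2015). Trust region policy optimization. *ICML*.

Watkins, C., and Buttkewitz, Y. (2014). Sex as Gibbs sampling: A probability model of evolution. arXiv preprint.

Wolf, Y., Wies, N., and Shashua, A. (2026). When does in-context search help? A sampling-complexity theory of reflection-driven reasoning. arXiv:2607.06720.

Yang, C., et al. (2024). Large language models as optimizers. *ICLR*.

Yu, Y., Di, Q., Gu, Q., and Zhou, D. (2025). On the limits of test-time compute: Sequential reward filtering for better inference. arXiv:2512.04558.

Yuan, R., Gower, R., and Lazaric, A. (2022). A general sample complexity analysis of vanilla policy gradient. *AISTATS*.

Zhang, R., and De Sa, C. (2019). Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*.

Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics* 34.
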